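# Finite Sample Analysis of Average-Reward Control with Gaussian-Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an $\epsilon$-optimal policy in an average-reward Markov decision process (MDP) takes order $\epsilon^{-2}$ samples in the worst case. We determine what happens when the rewards carry a small random perturbation. An adversary chooses a finite weakly communicating MDP, and each reward is perturbed by independent Gaussian noise of standard deviation $\sigma$. The learner knows the perturbed rewards, samples transitions from a generative model, and must reach expected loss $\epsilon$ on the perturbed instance.

Let $D$ bound the span of the optimal bias over all rewards in $[0,1]$; the diameter is one such bound. For small $\sigma$ and $\epsilon$, we show that the optimal fixed number of samples per state-action pair is $\tilde\Theta\big(D/(\epsilon(\epsilon+\sigma))\big)$. It is attained by a model-based algorithm that knows neither $D$ nor $\sigma$. If the learner knows $D$ and may stop adaptively, the expected number of samples scales as $\epsilon^{-1/2}$, up to logarithms and factors polynomial in the other parameters. This exponent is also optimal. In contrast, estimating the optimal $Q$-function in span seminorm still requires order $\epsilon^{-2}$ samples.

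## 1 Introduction

The average-reward criterion is the natural objective for reinforcement learning (RL) in systems that run indefinitely. Zhang, Zhang and Maguluri [1] initiated the finite sample analysis of TD learning and $Q$-learning under this criterion. Under a $J$-step span contraction assumption, they estimate the optimal $Q$-function, modulo constants, from $\tilde O(\epsilon^{-2})$ synchronous samples. Later work removed the contraction and showed that $\epsilon^{-2}$ is also the minimax rate for learning a policy [2, 3].

The instances behind the minimax lower bound contain actions whose values agree to within $\epsilon$. The experiments in [1], on the other hand, draw their rewards at random, and random rewards make such ties unlikely. This leads to the question we study: *how many samples does average-reward control need when the transitions are arbitrary but the rewards are slightly random?* This is the smoothed analysis of Spielman and Teng [4], applied to samples instead of running time.

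### 1.1 Contributions and Techniques

Let $n$ be the number of state-action pairs and $D$ the span constant of the transition kernel (Section 2). Base rewards lie in $[0,1]$ and are perturbed by $\mathcal N(0,\sigma^2)$ noise with $\sigma\le1$. All guarantees are in expectation over the perturbation and the samples.

- **Synchronous sampling.** With $N$ samples per pair, a plug-in algorithm has loss $\tilde O(\min\{\sqrt{D/N},\,D/(\sigma N)\})$ for every $N$ (Corollary 1). The dependence on $n$ is logarithmic, and no contraction, mixing or gap condition is needed. Theorem 1 is a local version that only requires a span bound near the base reward.
- **Adaptive stopping.** A stopping rule that knows $D$ reaches loss $\epsilon$ with $\tilde O(n^3D^{5/2}\sigma^{-5/2}\epsilon^{-1/2})$ samples on average (Corollary 2).
- **Lower bounds.** For $\sigma\le c/\sqrt{\log 2n}$, the first bound is optimal up to logarithms, and the second has the optimal power of $\epsilon$. Estimating $Q^*$ in span still needs $\Omega(D\epsilon^{-2})$ samples (Theorem 3).

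The main difficulty is that the empirically optimal policy prefers the pairs whose sampling errors happen to be favorable. Uniform concentration bounds this selection bias only by $N^{-1/2}$. We change variables from one reward coordinate to the corresponding empirical $Q$-value. Given that value, the empirical solution no longer depends on the samples at this pair. The Jacobian of the change of variables is an average of $N$ positive terms, one per sample. Replacing one sample therefore changes the density by a relative amount of order $1/N$ on average, however badly conditioned the Bellman equation is.

### 1.2 Related Literature

**Worst-case bounds.** Zurek and Chen [2, 3] established the minimax complexity $\tilde\Theta(nH\epsilon^{-2})$ for bias span $H$; see [5] for model-free learning. For unichain models with averaging time $t_{\rm avg}$, estimating $Q^*$ in span takes $\tilde\Theta(nt_{\rm avg}^3\epsilon^{-2})$ samples [6].

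**Fast rates.** The closest results are rates of order $1/N$ for the policy loss. Farahmand [7] and Hu, Kallus and Uehara [8] derive fast rates in discounted problems from a margin condition and an error bound on $Q^*$. Kar et al. [9] prove a $1/N$ rate for RVI $Q$-learning on each fixed weakly communicating MDP. Their constant depends on hitting times and on the inverse of the smallest nonzero loss of a policy. Our constant is uniform over kernels and optimal up to logarithms, and we use no error bound on $Q^*$.

**Random rewards.** Akian, Gaubert and Hochart [10] proved generic uniqueness of the bias. Loff and Skomra [11] bounded the smoothed running time for deterministic games, and Appendix B uses a threshold argument for action gaps like theirs. Li et al. [12] add a tiny reward perturbation to break ties in a worst-case analysis.

**Techniques.** The leave-one-out family in Appendix A is due to Agarwal, Kakade and Yang [13], and the total variance argument goes back to [14]. Changing variables from the noise to the optimizer is the idea behind objective perturbation [15]. Its use for stability is related to [16, 17].

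## 2 The Average-Reward Problem Setting

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$ and $n=|\mathcal S||\mathcal A|$. For a pair $z=(s,a)$, let $P_z$ be the next-state distribution and $r(z)$ the reward. Write $e$ for the all-ones vector and $\mathrm{sp}(x)=\max x-\min x$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

A policy is a map $\mu:\mathcal S\to\mathcal A$. Let $g^\mu(s)$ be its average reward from $s$, let $g^*(s)=\max_\mu g^\mu(s)$, and define
$$\mathrm{Loss}(\mu)=\max_s\,[g^*(s)-g^\mu(s)]\in[0,\mathrm{sp}(r)].$$
Each $g^\mu(s)$ equals $\nu^\top r$ for some stationary state-action distribution $\nu$ of $\mu$. If the optimality equation
$$g+h(s)=\max_a\{r(s,a)+P_{s,a}h\},\qquad s\in\mathcal S,\tag{2.1}$$
has a solution, then $g^*\equiv g$, and $Q^*=r-ge+Ph$ is an optimal $Q$-function [18].

We say that $P$ has **span constant at most $D$**, where $D\ge1$, if for every $r$ equation (2.1) has a solution with $\mathrm{sp}(h)\le D\,\mathrm{sp}(r)$.

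- Every weakly communicating kernel has a finite span constant, because $h$ can be taken to be the bias of one of finitely many policies [18].
- The diameter is an upper bound on it [19].
- So is $J/(1-\gamma_0)$, if the $J$-th iterate of the Bellman operator is a $\gamma_0$-contraction in span for every reward. Indeed, $\mathrm{sp}(h)\le\gamma_0\,\mathrm{sp}(h)+J\,\mathrm{sp}(r)$ in that case.

**Rewards and samples.** The kernel $P$ and a base reward $\bar r$ are fixed. The reward of the instance is
$$r=\bar r+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n),\quad\sigma>0.$$
The learner sees $r$, and its loss is measured with $r$. One *round* of synchronous sampling draws one independent next state from every $P_z$, at a cost of $n$ samples. For a budget of $N$ rounds, we set
$$L=\log(2nN),\qquad \beta=\frac1{nN},\qquad\gamma=1-\beta,\qquad\lambda=\frac{1+2\sqrt L}{\sigma},$$
and $\mathcal G=\{r:\|r-\bar r\|_\infty\le2\sigma\sqrt L\}$.

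**Assumption 1.** There are $H\ge1$ and $\rho\ge2\sigma\sqrt L$ such that every $r'$ with $\|r'-\bar r\|_\infty\le2\rho$ has $\mathrm{sp}(r')\le1$ and admits a solution of (2.1) with $\mathrm{sp}(h)\le H$.

The condition $\mathrm{sp}(r')\le1$ only fixes the unit of reward. It implies $\rho\le1/4$.

## 3 Control with Synchronous Sampling

### 3.1 The Algorithm

**Algorithm 1** (input: $N$).

1. Run $N$ rounds and form the empirical kernel $\hat P$.
2. Solve $\hat Q=r+\gamma\hat P\hat V$, where $\hat V(s)=\max_a\hat Q(s,a)$.
3. Return the greedy policy $\hat\mu$ of $\hat Q$, breaking ties by smallest index.

### 3.2 Properties of the Empirical Solution

Define the sampling error and two variances by
$$\Delta_z=(\hat P_z-P_z)\hat V,\qquad v_z=P_z\big[(\hat V-P_z\hat V)^2\big],\qquad \hat v_z=\hat P_z\big[(\hat V-P_z\hat V)^2\big].$$
Each $\Delta_z$ is typically of order $N^{-1/2}$. The first lemma shows that a weighted average of these errors has mean at most of order $1/N$, even if the weights are chosen after seeing $\hat Q$.

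**Lemma 1.** *Let $P$ and $\bar r$ be arbitrary and let $M>0$. Let $w\in\mathbb R^n_{\ge0}$ be a measurable function of $\hat Q$ with $\sum_zw_z\le1$, such that $w=0$ whenever $\mathrm{sp}(\hat V)>M$. Then*
$$\mathbb E\sum_zw_z\Delta_z\le\frac\lambda N\,\mathbb E\sum_zw_z(v_z+\hat v_z)+\frac{2M}N.$$

The second lemma controls the span and the variances. We state it for $t\le N$ rounds, with $L$ and $\beta$ unchanged, for use in Section 4.

**Lemma 2.** *There is a universal constant $C_0\ge 1$ with the following property. Suppose Assumption 1 holds, fix $r\in\mathcal G$, and form $\hat P$ from $t$ rounds, where $C_0HL/\rho^2\le t\le N$. With probability at least $1-1/N$, we have $\mathrm{sp}(\hat V)\le4H$, and every stationary state-action distribution $\nu$ of every policy under $P$ satisfies*
$$\sum_z\nu_z|\Delta_z|\le C\sqrt{HL/t},\qquad\sum_z\nu_z(v_z+\hat v_z)\le CH.\tag{3.1}$$

Let $V^*$ and $\mu^*$ be the optimal $\gamma$-discounted value and an optimal policy for $(P,r)$. Let $\hat V^{\mu^*}$ be the discounted value of $\mu^*$ in $(\hat P,r)$. Fix a state $s_0$.

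**Lemma 3.** *Under Assumption 1, if $r\in\mathcal G$ and $N\ge8L$, then*
$$\mathbb E\big[\beta V^*(s_0)-\beta\hat V^{\mu^*}(s_0)\,\big|\,r\big]\le17HL/N.$$

Finally, let $\Gamma=(I-\gamma\hat P_{\hat\mu})^{-1}$, where $\hat P_{\hat\mu}$ is the state transition matrix of $\hat\mu$. Put $K=\operatorname{tr}\Gamma-1/\beta$, a discounted version of Kemeny's constant.

**Lemma 4.** *For every fixed kernel $\hat P$ and every $M>0$, we have $K\ge0$ and*
$$\mathbb E\big[K\,\mathbf 1\{\mathrm{sp}(\hat V)\le M\}\big]\le nM/\sigma.$$
*Moreover, $\mathrm{sp}(\Gamma x)\le2K\|x\|_\infty$ for all $x$, and $K\ge1/\beta$ if $\hat P_{\hat\mu}$ has two disjoint nonempty closed sets.*

### 3.3 Finite Sample Bounds

**Theorem 1.** *Suppose Assumption 1 holds and $N\ge C_0HL/\rho^2$. Then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Loss}(\hat\mu)]\le C\sqrt L\,\min\left\{\sqrt{\frac HN},\ \frac H{\sigma N}\right\}.$$

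For the smallest admissible radius, $\rho=2\sigma\sqrt L$, the requirement is $N\ge C_0H/(4\sigma^2)$. Up to a constant, this is the point at which the second term becomes the smaller one. A bound on the span constant removes the requirement altogether.

**Corollary 1.** *Let $P$ have span constant at most $D$, let $\bar r\in[0,1]^n$, and let $\sigma\le1$. For every $N\ge1$,*
$$\mathbb E[\mathrm{Loss}(\hat\mu)]\le CL^{3/2}\min\left\{\sqrt{\frac DN},\ \frac D{\sigma N}\right\}.$$
*Hence $\tilde O\big(nD/(\epsilon(\epsilon+\sigma))\big)$ samples suffice for expected loss $\epsilon\in(0,1]$.*

Some restriction on the kernel is necessary. Consider a transient state with two actions that lead to a good absorbing state with probabilities $1/2$ and $1/2\pm\epsilon$, and to a bad one otherwise. Small reward perturbations do not affect which action is better, so order $\epsilon^{-2}$ samples are still needed in this multichain model.

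## 4 Control with Adaptive Stopping

When $N$ is large, most draws of $r$ allow the optimal discounted policy to be certified long before round $N$.

**Algorithm 2** (inputs: $N$, $H$).

1. After each of the rounds $t=1,2,4,\dots$ with $t<N$, compute $\hat Q,\hat V,\hat\mu$ and $K$ from the samples so far, using the discount factor $\gamma=1-1/(nN)$.
2. Set $\eta_t=2H\sqrt{L/t}$. Stop and return $\hat\mu$ if
$$\hat V(s)-\hat Q(s,a)>2\eta_t(K+1)\quad\text{for all }s\text{ and all }a\ne\hat\mu(s).\tag{4.1}$$
3. If this never happens, complete $N$ rounds and return the output of Algorithm 1.

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 2 has expected loss at most $CH\sqrt L/(\sigma N)$. Its expected number of rounds is at most $Cn^2H^2L\sqrt N/\sigma^2$.*

**Corollary 2.** *Under the hypotheses of Corollary 1, for every $\epsilon\in(0,1]$, Algorithm 2 with $H=(1+8\sqrt L)D$ and a suitable $N=\tilde O(D/(\sigma\epsilon))$ has expected loss at most $\epsilon$. It uses $\tilde O(n^3D^{5/2}\sigma^{-5/2}\epsilon^{-1/2})$ samples in expectation.*

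## 5 Lower Bounds

An *adaptive algorithm* chooses each pair to sample, and when to stop, from $r$ and the past samples. It may randomize, and it must stop almost surely.

**Theorem 3.** *Let $|\mathcal S|,|\mathcal A|\ge2$, $D\ge3$ and $\sigma\le c/\sqrt{\log2n}$. There are a base reward $\bar r\in[0,1]^n$ and a family $\mathcal P$ of kernels with span constant at most $D$ such that:*

*(a) Every algorithm that uses $N\ge D$ synchronous rounds has expected loss at least $c\min\{\sqrt{D/N},D/(\sigma N)\}$ on some $P\in\mathcal P$.*

*(b) If $\epsilon\le c\sigma$, every adaptive algorithm with expected loss at most $\epsilon$ on all of $\mathcal P$ uses at least $cD\sigma^{-3/2}\epsilon^{-1/2}$ samples in expectation on some $P\in\mathcal P$.*

*(c) If $\epsilon\le c$, every adaptive algorithm that returns $Q$ with $\mathbb E\,\mathrm{sp}(Q-Q^*)\le\epsilon$ on all of $\mathcal P$ uses at least $cD\epsilon^{-2}$ samples in expectation on some $P\in\mathcal P$.*

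The Bellman operators in this family are one-step span contractions with factor $1-1/D$. A contraction assumption therefore does not improve any of the three exponents.

## 6 Conclusion

With Gaussian-perturbed rewards and a bounded span constant, control is strictly cheaper than estimating $Q^*$. The optimal exponent of $1/\epsilon$ is $1$ for a fixed number of synchronous rounds and $1/2$ for the expected cost of adaptive sampling.

Two questions remain open. Our adaptive bounds match in $\epsilon$ but not in $n$, $D$ and $\sigma$. Also, both algorithms store an empirical model, and we do not know whether $Q$-learning attains the bound of Theorem 1.

# Appendices

## A Proofs in Section 3

### A.1 Preliminaries

**Gaussian estimates.** Let $f$ be the density of $r(z)$. If $|x-\bar r(z)|\le2\sigma\sqrt L$, then
$$f(x+y)\ge(1-\lambda|y|)f(x)\qquad\text{for all }y.\tag{A.1}$$
For $|y|\le\sigma$, this follows from $f(x+y)/f(x)\ge1-2\sqrt L|y|/\sigma-y^2/(2\sigma^2)$. For $|y|>\sigma$, the right side of (A.1) is negative.

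Gaussian tail bounds give $\mathbb P(r\notin\mathcal G)\le2ne^{-2L}$ and $\mathbb E[\|\xi\|_\infty\mathbf 1\{r\notin\mathcal G\}]\le ne^{-2L}$. Therefore
$$\mathbb P(r\notin\mathcal G)\le1/N,\qquad\mathbb E[\mathrm{sp}(r)\mathbf 1\{r\notin\mathcal G\}]\le1/N,\tag{A.2}$$
where the second bound uses Assumption 1.

**Discounted values.** For any kernel and reward, and $\alpha\in(0,1]$, let $T_\alpha$ be the Bellman operator with discount factor $1-\alpha$, and let $V_\alpha$ be its fixed point.

- **(F1)** The entries of $\alpha V_\alpha$ lie in $[\min r,\max r]$. The same holds for the corresponding $Q$-function and for the value of any policy.
- **(F2)** If (2.1) has a solution with $\mathrm{sp}(h)\le H$, then $\|V_\alpha-(g/\alpha)e\|_\infty\le H$. In particular, $\mathrm{sp}(V_\alpha)\le2H$.
- **(F3)** $\mathrm{sp}(V_{\alpha/2})\le2\,\mathrm{sp}(V_\alpha)$.

Fact (F1) is immediate. For (F2), normalize $0\le h\le H$. Then $x=h+(g/\alpha)e$ satisfies $T_\alpha x\le x$ and $T_\alpha(x-He)\ge x-He$, so $x-He\le V_\alpha\le x$. For (F3), the entries of $T_{\alpha/2}V_\alpha-V_\alpha$ lie in $\frac\alpha2[\min V_\alpha,\max V_\alpha]$. Hence those of $V_{\alpha/2}-V_\alpha$ lie in $[\min V_\alpha,\max V_\alpha]$.

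**The leave-one-out family.** Fix a pair $z$. For $u\in\mathbb R$, let $Q^u$ solve
$$Q^u(z)=u,\qquad Q^u(y)=r(y)+\gamma\hat P_yV^u\ \ (y\ne z),\qquad V^u(s)=\max_aQ^u(s,a).$$
This is the fixed point of a monotone contraction. It depends neither on $r(z)$ nor on the samples at $z$. Monotonicity gives $Q^u\le Q^{u+\delta}\le Q^u+\delta e$ for $\delta\ge0$. Thus, for almost every $u$,
$$k_u(s):=\frac d{du}\big(u-\gamma V^u(s)\big)\in[\beta,1].$$

If $X=(X_1,\dots,X_N)$ are the samples at $z$, then
$$\psi_X(u):=u-\frac\gamma N\sum_{i=1}^NV^u(X_i)$$
is an increasing bi-Lipschitz bijection of $\mathbb R$. By uniqueness of $\hat Q$,
$$\hat Q=Q^u\quad\text{for}\quad u=\hat Q(z)=\psi_X^{-1}(r(z)).\tag{A.3}$$
The same construction applies to any discount factor and any number of rounds.

### A.2 Proof of Lemma 1

Fix $z$ and condition on the rewards and samples at all other pairs.

**step 1. Changing variables.** By (A.3), the density of $u=\hat Q(z)$ given $X$ is
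$$p_X(u)=f(\psi_X(u))\,\bar k_X(u),\qquad\bar k_X(u)=\frac1N\sum_ik_u(X_i).$$
The weight $w_z=w_z(Q^u)$ is a function of $u$ alone.

Let $X'$ be $X$ with $X_1$ replaced by an independent copy $X_1'$, and put $d=V^u(X_1)-V^u(X_1')$. Since $p_X$ is symmetric in the samples,
$$\mathbb E[w_z\Delta_z]=\int w_z(Q^u)\,\mathbb E[d\,p_X(u)]\,du.$$
For fixed $u$, exchanging $X_1$ and $X_1'$ changes the sign of $d$. Hence
$$\mathbb E[d\,p_X]=\tfrac12\mathbb E[d\,(p_X-p_{X'})]\le\mathbb E\big[|d|\,(p_X-p_{X'})_+\big].$$

**step 2. Comparing the densities.** We have $\psi_{X'}-\psi_X=\gamma d/N$. By (A.1), $f(\psi_{X'})\ge(1-a)f(\psi_X)$, where
$$a=\min\Big\{1,\ \frac{\lambda|d|}N+\mathbf 1\{|\psi_X-\bar r(z)|>2\sigma\sqrt L\}\Big\}.$$
Since $k_u>0$, we also have $\bar k_{X'}\ge(1-b_1)\bar k_X$, where
$$b_i=\frac{k_u(X_i)}{\sum_jk_u(X_j)}\in[0,1].$$
Multiplying the two inequalities gives $(p_X-p_{X'})_+\le(a+b_1)p_X$.

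**step 3. Putting together.** We undo the change of variables, so that $\psi_X=r(z)$ and $V^u=\hat V$. Because $|d|\le M$ whenever $w_z\neq0$,
$$\mathbb E[w_z\Delta_z]\le\frac\lambda N\mathbb E[w_zd^2]+M\,\mathbb E[w_z\mathbf 1\{r\notin\mathcal G\}]+M\,\mathbb E[w_zb_1].$$
The vector $\hat Q$ is symmetric in $X_1,\dots,X_N$, and $\sum_ib_i=1$. Hence $\mathbb E[w_zb_1]=\mathbb E[w_z]/N$. The same symmetry and the independence of $X_1'$ give $\mathbb E[w_zd^2]=\mathbb E[w_z(\hat v_z+v_z)]$.

Now remove the conditioning, sum over $z$, and use $\sum_zw_z\le1$ and (A.2). $\square$

### A.3 Proof of Lemma 2

We consider all levels $\beta'=2^j\beta\le1$ with $j\ge0$. At each level, $\hat V,\Delta,v,\hat v$ refer to the discount factor $1-\beta'$, and $W=\mathrm{sp}(\hat V)$.

**Part (1): concentration.** With probability at least $1-1/N$, at every level and for every $z$,
$$|\Delta_z|\le C\sqrt{\frac{v_zL}t}+\frac{C(W+1)L}t,\qquad\hat v_z\le Cv_z+\frac{C(W+1)^2L}t.\tag{A.4}$$

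To see this, note that by (F1), $\hat Q(z)$ lies in a fixed interval of length at most $nN$. Cover this interval by a grid of mesh $1/N$. There are at most $e^{4L}$ choices of a level, a pair $z$ and a grid point $u$.

For each choice, $V^u$ is independent of the samples at $z$. Apply Bernstein's inequality to $\pm V^u$ and to $(V^u-P_zV^u)^2$, each with failure probability $e^{-6L}$. A union bound gives (A.4) with $V^u$ in place of $\hat V$, for all choices simultaneously.

By (A.3), $\hat V$ is within $1/N$ of one such $V^u$ in the supremum norm. Passing from $V^u$ to $\hat V$ changes each of $\Delta_z,\sqrt{v_z},\sqrt{\hat v_z},W$ by at most $2/N$. This proves (A.4). The rest of the proof is deterministic.

**Part (2): total variance.** Call a probability vector $\nu$ on pairs an *$\alpha$-flow* if its state marginal equals $\alpha\nu_0+(1-\alpha)\sum_z\nu_zP_z$ for some distribution $\nu_0$. Stationary distributions are $0$-flows. Normalized occupation measures with discount factor $1-\alpha$ are $\alpha$-flows. We claim:

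> At any level with $W\le8H$, (3.1) holds for every $\alpha$-flow with $\alpha\le1/H$.

Put $Y=\max\hat V-\hat V\in[0,W]$. For every $z=(s,a)$, we have $\hat V(s)\ge r(z)+(1-\beta')\hat P_z\hat V$. By (F1), this gives
$$Y(s)-P_zY\le\beta'\hat P_z\hat V-r(z)-\Delta_z\le1+|\Delta_z|.$$
The flow condition gives $\sum_z\nu_z[P_z(Y^2)-Y(s)^2]\le\alpha W^2$. Writing $x=\sum_z\nu_z|\Delta_z|$, we obtain
$$\sum_z\nu_zv_z\le\alpha W^2+\sum_z\nu_z\big[Y(s)^2-(P_zY)^2\big]\le\alpha W^2+2W(1+x)\le80H(1+x).$$

Let $\theta=HL/t\le1/C_0$. By (A.4) and the Cauchy–Schwarz inequality, $x\le C\sqrt{\theta(1+x)}+C\theta$. For large $C_0$, this forces $x\le1$ and then $x\le C\sqrt\theta$. Hence $\sum_z\nu_zv_z\le160H$. By (A.4), $\sum_z\nu_z\hat v_z\le CH$ as well, which proves the claim.

**Part (3): $W\le8H$ implies $W\le4H$.** If $\beta'>1/H$, then $W\le H$ by (F1). Otherwise, set
$$\alpha=\max\Big\{\beta',\frac\rho{8H}\Big\}\le\frac1H,\qquad m=\min\hat V,\qquad r'(z)=r(z)+(\alpha-\beta')(\hat P_z\hat V-m).$$
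Then $\|r'-r\|_\infty\le\rho$, so Assumption 1 applies to $r'$.

The Bellman equation for $\hat V$ shows that $U=\hat V-\frac{(\alpha-\beta')m}\alpha e$ satisfies
$$U(s)=\max_a\big\{r'(s,a)+(1-\alpha)\Delta_{s,a}+(1-\alpha)P_{s,a}U\big\}.$$
Thus $U$ is the optimal value under the *true* kernel, with discount factor $1-\alpha$ and reward $r'+(1-\alpha)\Delta$.

Let $U'$ be the corresponding value for the reward $r'$. By (F2), $\mathrm{sp}(U')\le2H$. Comparing the two rewards policy by policy and using Part (2),
$$\|U-U'\|_\infty\le\frac C\alpha\sqrt{\frac{HL}t}\le\frac{8CH}\rho\sqrt{\frac{HL}t}\le H$$
for large $C_0$. Therefore $W=\mathrm{sp}(U)\le4H$.

**Part (4): induction over the levels.** The largest level exceeds $1/2$, so $W\le2$ there. If $W\le4H$ at level $\beta'$, then $W\le8H$ at level $\beta'/2$ by (F3), and Part (3) improves this to $4H$. Hence $W\le4H$ at level $\beta$. Part (2) with $\alpha=0$ then gives (3.1). $\square$

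### A.4 Proof of Lemma 3

Let $\hat\nu$ be the normalized $\gamma$-discounted occupation measure of $\mu^*$ under $\hat P$, started at $s_0$. Subtracting the two evaluation equations gives
$$\beta V^*(s_0)-\beta\hat V^{\mu^*}(s_0)=\gamma\sum_z\hat\nu_z(P_z-\hat P_z)V^*.$$

Fix $z=(s,\mu^*(s))$ and condition on the samples at all other pairs. Let $\phi(s')$ be the expectation of $\gamma^\tau$ under $\hat P_{\mu^*}$ from $s'$, where $\tau\ge0$ is the hitting time of $s$. This function does not depend on the samples $X$ at $z$. Put $k=1-\gamma\phi\in[\beta,1]$ and $\Sigma=\sum_ik(X_i)$. Summing over returns to $s$ gives
$$\hat\nu_z=\frac{\beta\phi(s_0)}{1-\gamma\hat P_z\phi}=\frac{N\beta\phi(s_0)}\Sigma.$$

Let $\hat\nu_z'$ be the same quantity with $X_1$ replaced by an independent copy $X_1'$. The exchange argument in step 1 of Appendix A.2, together with $\mathrm{sp}(V^*)\le2H$, yields
$$\mathbb E[\hat\nu_z(P_z-\hat P_z)V^*]\le2H\,\mathbb E(\hat\nu_z-\hat\nu_z')_+\le2H\,\mathbb E\Big[\hat\nu_z\min\Big\{1,\frac{k(X_1')}\Sigma\Big\}\Big].$$

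By continuity, there is a $y>0$ with $\mathbb E\min\{1,k(X_1)/y\}=8L/N$. By the Chernoff bound, $\sum_i\min\{1,k(X_i)/y\}\ge4L\ge1$ with probability at least $1-e^{-L}$. On that event, $\Sigma\ge y$. Since $\hat\nu_z\le1$, the last display is at most
$$2H\Big(\frac{8L}N\mathbb E\hat\nu_z+e^{-L}\Big).$$
Removing the conditioning and summing over $z$ gives $16HL/N+H/N\le17HL/N$. $\square$

### A.5 Proof of Lemma 4

By the strong Markov property, $\Gamma(s',s)\le\Gamma(s,s)$. The rows of $\Gamma$ sum to $1/\beta$. Hence, for every $s'$,
$$K=\sum_s\big[\Gamma(s,s)-\Gamma(s',s)\big],\tag{A.5}$$
and all terms are nonnegative. Any two rows of $\Gamma$ are therefore within $\ell_1$ distance $2K$, which gives the bound on $\mathrm{sp}(\Gamma x)$.

If $\mathcal S_1$ and $\mathcal S_2$ are disjoint closed sets, take $s'\in\mathcal S_1$ and $s''\in\mathcal S_2$. Then
$$K\ge\sum_{s\in\mathcal S_2}\Gamma(s,s)\ge\sum_{s\in\mathcal S_2}\Gamma(s'',s)=1/\beta.$$

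It remains to bound the expectation. A tie between $\hat\mu(s)$ and another action $a$ is a nontrivial linear equation in $r$, because $r(s,a)$ does not enter the value of $\hat\mu$. Outside finitely many hyperplanes, $\hat\mu$ is thus locally constant, and
$$\frac\partial{\partial r(s,a)}\big[\hat V(s)-\hat V(s_0)\big]=\big[\Gamma(s,s)-\Gamma(s_0,s)\big]\mathbf 1\{\hat\mu(s)=a\}\ge0.$$

So, for almost every choice of the other rewards, $\hat V(s)-\hat V(s_0)$ is Lipschitz and nondecreasing in $r(s,a)$. The integral of its derivative over the set where it lies in $[-M,M]$ is at most $2M$. The density of $r(s,a)$ is at most $1/(2\sigma)$. Summing over $(s,a)$ and using (A.5) completes the proof. $\square$

### A.6 Proof of Theorem 1

Let $\mathcal E$ be the event that $r\in\mathcal G$ and the conclusion of Lemma 2 holds with $t=N$. By (A.2), $\mathbb P(\mathcal E^c)\le2/N$ and $\mathbb E[\mathrm{Loss}(\hat\mu)\mathbf 1_{\mathcal E^c}]\le2/N$.

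Let $\nu$ be a stationary distribution of any policy under $P$. Averaging $\hat V(s)\ge r(z)+\gamma P_z\hat V+\gamma\Delta_z$ over $\nu$ gives
$$\nu^\top r\le\beta\sum_{s,a}\nu_{s,a}\hat V(s)-\gamma\nu^\top\Delta.\tag{A.6}$$
Equality holds if the policy is $\hat\mu$.

**Part (1): the rate $N^{-1/2}$.** Apply (A.6) to a gain-optimal policy and to $\hat\mu$. On $\mathcal E$, Lemma 2 gives $\mathrm{Loss}(\hat\mu)\le4\beta H+C\sqrt{HL/N}$.

**Part (2): the rate $N^{-1}$.** For each policy, fix in advance one stationary distribution under $P$. Let $\nu$ be the one for $\hat\mu$, so that $\nu$ is a function of $\hat Q$. Let $\mathcal M$ be the event that $\hat\mu$ has more than one recurrent class under $P$. On $\mathcal E$,
$$\mathrm{Loss}(\hat\mu)\le g^*-\nu^\top r+\mathbf 1_{\mathcal M}.$$

Put $B=\beta V^*(s_0)-\beta\hat V^{\mu^*}(s_0)$. By (F2), $g^*\le\beta V^*(s_0)+\beta H$. Also, $\hat V(s)\ge\hat V^{\mu^*}(s_0)-4H$ for all $s$ on $\mathcal E$. Equality in (A.6) therefore gives, on $\mathcal E$,
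$$\mathrm{Loss}(\hat\mu)\le5\beta H+B+\gamma\nu^\top\Delta+\mathbf 1_{\mathcal M}.$$

**step 1. Bounding $B$.** For $r\in\mathcal G$, we have $|B|\le1$ by (F1). Lemma 3 then gives $\mathbb E[B\mathbf 1_{\mathcal E}]\le(17HL+1)/N$.

**step 2. Bounding $\nu^\top\Delta$.** Apply Lemma 1 with $M=4H$ and $w=\nu\,\mathbf 1\{\mathrm{sp}(\hat V)\le M\}$. The sum $\sum_zw_z(v_z+\hat v_z)$ is at most $CH$ on $\mathcal E$, and at most $2M^2$ always. Since $N\ge H$, its mean is at most $CH$. Moreover, $|w^\top\Delta|\le M$ always, and $w=\nu$ on $\mathcal E$. Hence
$$\mathbb E[\nu^\top\Delta\,\mathbf 1_{\mathcal E}]\le\mathbb E[w^\top\Delta]+\frac{2M}N\le\frac{CH\sqrt L}{\sigma N}.$$

**step 3. Bounding $\mathbb P(\mathcal M\cap\mathcal E)$.** A set that is closed under $P_{\hat\mu}$ is also closed under $\hat P_{\hat\mu}$. So $K\ge1/\beta$ on $\mathcal M$. Since $\hat P$ is independent of $r$, Lemma 4 and Markov's inequality give
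$$\mathbb P(\mathcal M\cap\mathcal E)\le\frac{4\beta nH}\sigma=\frac{4H}{\sigma N}.$$

**step 4. Putting together.** Assumption 1 implies $\sigma\sqrt L\le1$. Every term is therefore at most $CH\sqrt L/(\sigma N)$. $\square$

### A.7 Proof of Corollary 1

Divide all rewards by $R=1+8\sqrt L$. This leaves $\hat\mu$ unchanged and divides both the loss and $\sigma$ by $R$. Assumption 1 now holds with $H=D$ and $\rho=2\sqrt L/R\ge2/9$.

If $N\ge C_0DL/\rho^2$, Theorem 1 bounds the original expected loss by
$$CR\sqrt L\,\min\{\sqrt{D/N},\,DR/(\sigma N)\},$$
as required. Otherwise, the claimed bound exceeds $\mathbb E\,\mathrm{sp}(r)\le1+2\sqrt{2\log n}$ once its constant is large enough. $\square$

## B Proofs in Section 4

### B.1 Proof of Theorem 2

We may assume that all $N$ rounds are drawn in advance.

**Part (1): the loss.** Fix $r\in\mathcal G$. Since $\mathrm{sp}(V^*)\le2H$, Hoeffding's inequality shows that $\|(\hat P-P)V^*\|_\infty\le\eta_t$ at all checkpoints $t$, except with probability $2nNe^{-2L}\le1/N$.

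Suppose this event occurs and (4.1) holds at time $t$. Put $r'=r-\gamma(\hat P-P)V^*$, so that $\|r'-r\|_\infty\le\eta_t$. The models $(\hat P,r')$ and $(P,r)$ have the same optimal discounted $Q$-function, namely $r+\gamma PV^*$.

By Lemma 4, replacing $r$ with $r'$ changes the value of $\hat\mu$ under $\hat P$ by a vector of span at most $2K\eta_t$. Each gap in (4.1), computed from the value of $\hat\mu$, therefore changes by at most $2\eta_t(K+1)$ and stays positive. Thus $\hat\mu$ is discount-optimal for $(\hat P,r')$, and hence for $(P,r)$.

Every stationary distribution $\nu$ of $\hat\mu$ under $P$ then satisfies, by (F2),
$$\nu^\top r=\beta\sum_{s,a}\nu_{s,a}V^*(s)\ge g^*-\beta H.$$
Together with (A.2), this shows that early stopping contributes at most $\beta H+2/N$ to the expected loss. Losses are nonnegative, so the remaining contribution is bounded by Theorem 1.

**Part (2): the probability of continuing.** Fix $t$ with $C_0HL/\rho^2\le t\le N$, and fix $z=(s,a)$. Condition on $\hat P$ and on the rewards other than $r(z)$.

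Let $V^\circ$ be the optimal empirical value when the pair $z$ is deleted, and put $\tau=V^\circ(s)-\gamma\hat P_zV^\circ$. Apart from the null event $r(z)=\tau$, we have $\hat\mu(s)\ne a$ exactly when $r(z)<\tau$. On this half-line, $\hat V=V^\circ$, the quantity $K$ takes a constant value $K^\circ$, and the gap at $z$ is $\tau-r(z)$.

Let $x<\tau$ satisfy $|x-\bar r(z)|\le2\sigma\sqrt L$. Integrating (A.1) over $y\in[-1/\lambda,0]$ gives $f(x)\le2\lambda\,\mathbb P(r(z)<\tau)$. The conditional probability that $r\in\mathcal G$ and $z$ violates (4.1) is therefore at most
$$4\lambda\eta_t(K^\circ+1)\,\mathbb P(r(z)<\tau).$$

Multiply by $\mathbf 1\{\mathrm{sp}(V^\circ)\le4H\}$, remove the conditioning, and sum over $z$. Lemmas 2 and 4 give
$$\mathbb P(\text{(4.1) fails at }t)\le\frac2N+4n\lambda\eta_t\,\mathbb E\big[(K+1)\mathbf 1\{\mathrm{sp}(\hat V)\le4H\}\big]\le\frac2N+\frac{Cn^2H^2L}{\sigma^2\sqrt t}.$$
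For $t<C_0HL/\rho^2$, the final expression exceeds $1$ if $C$ is large, because $\sigma\le\rho\le1$. So it bounds the failure probability at every checkpoint.

**Part (3): the number of rounds.** A failure at checkpoint $t$ costs at most $t$ further rounds. Summing over $t=2^j<N$ bounds the expected number of rounds by $5+Cn^2H^2L\sqrt N/\sigma^2$. $\square$

### B.2 Proof of Corollary 2

Algorithm 2 is unchanged if $r$ and its input $H$ are divided by the same constant. Rescale as in Appendix A.7, and choose $N=\tilde O(D/(\sigma\epsilon))$ with $N\ge CDL^{3/2}/(\sigma\epsilon)$. For large $C$, Theorem 2 applies and bounds the original expected loss by $\epsilon$. The expected number of samples is at most $Cn^3D^2L^2\sqrt N/\sigma^2$. $\square$

## C Proof of Theorem 3

**Part (1): the instances.** Let $q=1/D$. For $\theta\in[-1/2,1/2]$, define the kernel $P^\theta$ as follows.

- In state 1, action 1 moves to state 2 with probability $q$, and action 2 does so with probability $q(1+\theta)$. In all other cases the state remains 1.
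- In state 2, every action moves to state 1 with probability $q$ and stays otherwise.
- Every other state moves to state 1.

The base reward is $1/2$ in state 2 and $0$ elsewhere. Every row puts mass at least $q$ on state 1. So the Bellman operator is a $(1-q)$-contraction in span, $Q^*$ is unique modulo constants, and the span constant is at most $D$.

Write $x=r(1,1)$, $y=r(1,2)$ and $b=\max_ar(2,a)$. The best gains that use action 1 and action 2 in state 1 are
$$g_1=\frac{x+b}2,\qquad g_2=\frac{y+(1+\theta)b}{2+\theta},\qquad\text{so that}\qquad g_2-g_1=\frac{2(y-x)+\theta(b-x)}{2(2+\theta)}.$$

For $\eta\in(0,1/2]$, let
$$\mathcal F=\{\|r-\bar r\|_\infty\le1/20\},\qquad\mathcal F_\eta=\mathcal F\cap\{|x-y|\le\eta/10\}.$$
The variables $x-y$, $x+y$ and the remaining rewards are independent. If $|x+y|\le1/20$ and $|x-y|\le\eta/10$, then $|x|,|y|\le1/20$. The bound on $\sigma$ therefore gives a universal $c_1>0$ with
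$$\mathbb P(\mathcal F)\ge1/2,\qquad\mathbb P(\mathcal F_\eta)\ge c_1\min\{1,\eta/\sigma\}.$$

On $\mathcal F$, we have $b-x\ge0.4$ and $b-y\ge0.4$. Any action other than 1 or 2 in state 1 loses at least $0.15$. On $\mathcal F_\eta$ with $\theta=\pm\eta$, the difference $g_2-g_1$ has the sign of $\theta$ and magnitude at least $\eta/25$. Hence, on $\mathcal F_\eta$, the losses of any policy under $P^{+\eta}$ and $P^{-\eta}$ sum to at least $\eta/25$.

**Part (2): indistinguishability.** Let $T$ be the number of samples taken at the pair $(1,2)$, and let $\mathbb E_\pm$ denote expectation under $P^{\pm\eta}$. One such sample has Kullback–Leibler divergence at most
$$\frac{(2q\eta)^2}{q(1-\eta)\,(1-q(1-\eta))}\le\frac{12\eta^2}D.$$
By the chain rule, the divergence between the two laws of the output given $r$ is at most $12\eta^2\,\mathbb E_+[T\mid r]/D$. Define
$$\mathcal B=\{r:\mathbb E_+[T\mid r]\le D/(24\eta^2)\}.$$
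For $r\in\mathcal B$, Pinsker's inequality bounds the total variation distance between these laws by $1/2$. Consequently,
$$\mathbb E_+\mathrm{Loss}+\mathbb E_-\mathrm{Loss}\ge\frac\eta{50}\,\mathbb P(\mathcal F_\eta\cap\mathcal B).\tag{C.1}$$

**Part (3): Theorem 3(a).** Here $T=N$. Take $\eta=\sqrt{D/(24N)}$, so that $\mathcal B$ contains every $r$. The right side of (C.1) is then at least $c\min\{\eta,\eta^2/\sigma\}$, which is the claimed bound.

**Part (4): Theorem 3(b).** Take $\eta=\sqrt{200\sigma\epsilon/c_1}$. This is at most $\sigma$ when $\epsilon\le c\sigma$. By (C.1),
$$\mathbb P(\mathcal F_\eta\cap\mathcal B)\le\frac{100\epsilon}\eta=\frac{c_1\eta}{2\sigma}.$$
Hence $\mathbb P(\mathcal F_\eta\setminus\mathcal B)\ge c_1\eta/(2\sigma)$, and
$$\mathbb E_+T\ge\frac{c_1\eta}{2\sigma}\cdot\frac D{24\eta^2}\ge cD\sigma^{-3/2}\epsilon^{-1/2}.$$

**Part (5): Theorem 3(c).** Equation (2.1) at state 2 gives $q(h(2)-h(1))=b-g^*$. Therefore
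$$Q^*(1,2)-Q^*(1,1)=y-x+\theta(b-g^*).$$
On $\mathcal F$, we have $b-g^*=\min\{\frac{b-x}2,\frac{b-y}{2+\theta}\}\ge0.16$. The two optimal $Q$-functions are thus at least $\eta/4$ apart in span.

As in (C.1), this gives $2\epsilon\ge\frac\eta8\,\mathbb P(\mathcal F\cap\mathcal B)$. Take $\eta=64\epsilon$. Then $\mathbb P(\mathcal F\setminus\mathcal B)\ge1/4$, so $\mathbb E_+T\ge D/(96\eta^2)\ge cD\epsilon^{-2}$. $\square$
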